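# Attainable Regression Fits: A Short Proof and Its Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted least-squares solutions on a fixed support are dense in the union of the bounded faces of a hyperplane arrangement. We give a short proof of this main theorem of *Regression Coresets: Attainable Fits, Conditioning, and Reuse*. Minimizing a sum of exponentials produces the required weights, so the proof needs no theorem of alternatives, quotient space, or block inverse. Singular supports, zero residuals, and boundary points need no separate treatment. The argument also yields a test for attainability that does not mention weights. We use that test to prove the same paper's recursive minimax bound in full, including the two low-dimensional values that it imports.

## 1 Introduction

Changing the weights on a fixed set of examples moves the least-squares fit. Where can the fit go? The attainable set may be nonconvex, and some of its limit points require unbounded weight ratios. A description of this set determines the best loss that a given subset can deliver.

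Mantis Discovery [1, Theorem 3.1] identifies the closure of the attainable set with the bounded complex of the interpolation hyperplanes. We take this leading result as the main theorem of [1]. The original proof separates the rows with zero residual and projects the others onto a quotient. It then obtains cancelling weights from a theorem of alternatives and computes the limit of a block inverse. The same paper bounds the worst-case loss ratio $R_d(d+k)$ between the budgets $d$ and $2d$ settled by Hanneke et al. [2]. That bound [1, Theorem 3.3] uses volume sampling, limiting weights, and the values $R_3(4)=5/3$ and $R_4(5)=2$, which Zhang [3] derived by a case analysis of positive bases.

Theorem 3.1 below is the main theorem with one additional equivalent condition. Its proof takes three paragraphs and uses only compactness and the vanishing of a gradient at a minimum. Sections 2 and 3 contain all of it.

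Theorem 4.1 is the recursive bound. The additional condition removes the limiting weights from its proof, and an average over single rows replaces volume sampling. Each of Zhang's two values then follows from a short argument, without classifying positive bases.

**Prior work and techniques.** Ben-Tal and Teboulle [5] placed weighted solutions in the convex hull of the interpolants, and Hanke and Neumann [6] studied the polyhedral geometry of the set of weighted solutions. We cite these two papers from memory; our comparison of proofs is with [1, 3, 4]. The additional condition is Pareto optimality of the absolute residuals. Approximating Pareto points by minimizers of positively weighted sums goes back to Arrow, Barankin, and Blackwell [7], and sums of exponentials give a standard proof of Gordan's theorem [8]. Here we center the exponentials at the target residuals, which produces the weights and their convergence in one step.

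For Theorem 4.1 we retain the circuit recursion of [1], also found in Liu and Wang [4], and the lower-bound example of [3]. The random-vertex estimate in Lemma A.3 is due to Liu and Wang, who apply it in dimension five and take $R_4(5)=2$ as an input. We prove each of these ingredients where it is needed.

## 2 Regression and weighted fits

Let $X\in\mathbb R^{N\times d}$ be a design with rows $x_i^\top$ and responses $y_i$. Put

$$r_i(w)=x_i^\top w-y_i,\qquad L(w)=\sum_i r_i(w)^2,\qquad w_\star=X^+y,\qquad E=L(w_\star).$$

For weights $a\ge0$ with nonempty support $S$, the fit $w_a$ is the shortest minimizer of $\sum_i a_ir_i(w)^2$. Put $V=\operatorname{span}\{x_i:i\in S\}$. The minimizers form a translate of $V^\perp$, so $w_a$ is the unique solution in $V$ of the normal equation

$$\sum_{i\in S}a_i\,r_i(w)\,x_i=0. \tag{1}$$

The map $w\mapsto(x_i^\top w)_{i\in S}$ is injective on $V$. A subset of $V$ is therefore bounded whenever every $r_i$, $i\in S$, is bounded on it.

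## 3 Where can a weighted fit lie?

Fix $S$, and let $\mathcal W_S$ be the set of fits $w_a$ whose weights are strictly positive on $S$ and zero elsewhere. A *face* is a nonempty subset of $V$ obtained by prescribing the sign, $+$, $-$, or $0$, of each $r_i$ with $i\in S$. These are the faces of the arrangement of hyperplanes $\{w\in V:r_i(w)=0\}$. Rows with $x_i=0$ have constant residual and do not affect them.

Say that $S$ *pins* $w\in V$ if $q=w$ is the only solution in $V$ of

$$|r_i(q)|\le|r_i(w)|\qquad\text{for all }i\in S. \tag{2}$$

**Theorem 3.1** (Attainable coefficients). *For every support $S$, of any rank,*

$$\overline{\mathcal W_S}\;=\bigcup_{F\text{ a bounded face}}\overline F\;=\;\{w\in V: S\text{ pins }w\}. \tag{3}$$

*Hence, for every $H\succ0$, the infimum over $\mathcal W_S$ of the loss $E+\|w-w_\star\|_H^2$ is its least value among the $H$-projections of $w_\star$ onto the closed bounded faces.*

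*Proof.* We prove three inclusions in a cycle.

*A weighted fit lies in a bounded face.* Let $w=w_a\in\mathcal W_S$, and let $F$ be its face. By (1), the affine function

$$q\longmapsto\sum_{i\in S}a_i\,r_i(w)\,r_i(q)$$

is constant. Its terms are nonnegative on $F$, so each is bounded there. Thus $r_i$ is bounded on $F$ if $r_i(w)\ne0$, and otherwise it vanishes on $F$. Hence $F$ is bounded. The finite union in (3) is closed, so it contains $\overline{\mathcal W_S}$.

*A point of a closed bounded face is pinned.* Let $w\in\overline F$ with $F$ bounded, and let $q$ satisfy (2). If $x_i^\top(w-q)=r_i(w)-r_i(q)$ is nonzero, then by (2) it has the sign of $r_i(w)$, which is then the sign of $r_i$ on $F$. A ray that starts in $F$ with direction $w-q$ therefore stays in $F$. Boundedness gives $q=w$.

*A pinned point is a limit of weighted fits.* Let $S$ pin $w$. For $t=1,2,\dots$, let $q_t$ minimize

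$$\Phi_t(q)=\sum_{i\in S}\exp\bigl\{t\,\bigl(r_i(q)^2-r_i(w)^2\bigr)\bigr\}$$

over $V$. A minimizer exists because the sublevel sets are compact. Let $a_i>0$ be the $i$th term of $\Phi_t(q_t)$. The gradient $2t\sum_i a_ir_i(q_t)x_i$ belongs to $V$ and so vanishes. This is (1), and hence $q_t\in\mathcal W_S$. Moreover $a_i\le\Phi_t(q_t)\le\Phi_t(w)=|S|$, which gives

$$r_i(q_t)^2\le r_i(w)^2+\frac{\log|S|}{t}\qquad(i\in S).$$

The sequence $(q_t)$ is therefore bounded, and each of its limit points satisfies (2). Thus $q_t\to w$.

This proves (3). The loss is continuous, so its infimum on $\mathcal W_S$ equals its minimum over the finitely many compact convex sets $\overline F$. On each of them the minimizer is the $H$-projection of $w_\star$. □

## 4 Risk bounds at intermediate budgets

The worst-case loss ratio at budget $n$ is

$$R_d(n)=\sup_{(X,y)}\ \frac{\inf_{|\operatorname{supp}a|\le n}L(w_a)}{E}.$$

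Here $X$ has $d$ columns, any number of rows, and any rank. We read $0/0$ as $1$ and $c/0$ as $\infty$ for $c>0$. For $0\le k<d$, put

$$\Lambda(d,k)=\max\ \frac{h-k}{\delta_1^{-1}+\dots+\delta_h^{-1}},$$

where the maximum ranges over $h>k$ and positive integers with $\delta_1+\dots+\delta_h=d$.

The recursion of [1] starts from $u_{d,k}=0$ for $k\ge d$, together with $u_{d,0}=d$, $u_{3,1}=2/3$, and $u_{4,1}=1$. At all other indices,

$$u_{d,k}=\min\left\{\frac{d-k}{k+1},\ \ u_{d,k-1},\ \ \max\Bigl\{\frac{d-k}{d},\ \max_{2\le s\le d}u_{d-s,k-1},\ \max_{1\le s\le d}u_{d-s,k}\Bigr\}\right\}. \tag{4}$$

**Theorem 4.1** (Recursive bound). *For $0\le k<d$,*

$$1+\Lambda(d,k)\le R_d(d+k)\le1+u_{d,k}.$$

*The upper bound is approached by finite weights on supports that span the row space of $X$. In particular, $8/5\le R_5(7)\le5/3$ and $5/3\le R_6(8)\le2$.*

By Theorem 3.1, it suffices to find a point of small loss that is pinned by few rows. Pinning sets combine by union: one set confines the solutions of (2) to an affine subspace, and another pins the point within it. One interpolated row confines them to a hyperplane. A positive relation among $s+1$ gradients of rank $s$ confines them to codimension $s$. Appendix A derives the upper bound from these two steps, and Appendix B gives the lower bound.

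**Corollary 4.2** (Closed forms). *If $d/2\le k<d$, then $R_d(d+k)=2-k/d$. If $1\le k<d/2$, then*

$$R_d(d+k)\le\frac56\cdot\frac{d+1}{k+1}.$$

The first statement is known [1, 4]. The second, also proved in Appendix A, gives $R_6(8)\le35/18$, slightly below the bound in Theorem 4.1.

## 5 Limitations

Apart from the pinning condition and the second part of Corollary 4.2, the results above are those of [1]; our contribution is their proofs. The weights obtained from $\Phi_t$ can differ by many orders of magnitude and carry no conditioning guarantee. We do not revisit the conditioning or ridge results of [1], and we do not settle the conjecture $R_d(d+k)=1+\Lambda(d,k)$.

## A Proof of the upper bounds

### A.1 Pinned points and interpolation

A *system* of dimension $m$ is a finite list of affine functions $r_i$, called rows, on an $m$-dimensional affine space, whose linear parts have rank $m$. Its loss $L=\sum_ir_i^2$ has a unique minimizer $w_\star$ and minimum $E$. The *excess* of $w$ is $L(w)-E$. Restricting a system to an affine subspace gives another system.

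In this appendix, a set of rows pins $w$ if (2) has no other solution in the whole space. Such a set has rank $m$, so Theorem 3.1 applies to it. The points pinned by at most $m+k$ rows therefore form a compact set. This set is nonempty, since $m$ independent rows pin their common zero. When $E=0$, that zero is $w_\star$.

Let $e(d,k)\in[0,\infty]$ be the least constant such that every system of dimension $m\le d$ has a point pinned by at most $m+k$ rows with excess at most $e(d,k)E$. Then $e(0,k)=0$, and $e$ is nondecreasing in $d$ and nonincreasing in $k$.

A dataset defines a system on its row space, so Theorem 3.1 gives

$$R_d(d+k)\le1+e(d,k), \tag{5}$$

with approximation by finite weights on a spanning support. (If $X=0$, every fit is optimal.) Pinning does not refer to a norm, so we may now change affine coordinates freely.

**Lemma A.1** (One interpolated row). *For $d\ge1$,*

$$1+e(d,k)\le\frac{d+1}{d}\,\bigl(1+e(d-1,k)\bigr).$$

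*Proof.* Take a system of dimension $d$, in coordinates with $w_\star=0$ and $\sum_ix_ix_i^\top=I$. Then $L(w)=E+\|w\|^2$, $\sum_iy_i^2=E$, and $\sum_i\|x_i\|^2=d$. Some row with $x_i\ne0$ thus has $y_i^2/\|x_i\|^2\le E/d$. On the hyperplane $r_i=0$, the minimum loss is at most $(1+1/d)E$.

Apply the definition of $e(d-1,k)$ on this hyperplane, and add row $i$ to the pinning set. Since $r_i(w)=0$, inequality (2) for that row forces $q$ into the hyperplane. □

Two simplifications will be used below. Deleting a constant row changes neither pinning nor excess, and cannot increase $E$. If a nonconstant row vanishes at $w_\star$, restricting to its hyperplane as above gives excess at most $e(d-1,k)E$.

Call a system *regular* if it has no rows of either kind. With the origin at $w_\star$, a regular system satisfies

$$r_i(w)^2=p_i(1+v_i^\top w)^2,\qquad p_i>0,\quad v_i\ne0,\qquad \sum_ip_i=E,\quad\sum_ip_iv_i=0. \tag{6}$$

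The *mass* of a subspace $Z$ is $p(Z)=\sum_{i:v_i\in Z}p_i$.

### A.2 Circuits

Consider a regular system of dimension $d$. A *relation* is a vector $c$ with $\sum_ic_iv_i=0$. A *circuit of rank $s$* is a set of $s+1$ rows whose vectors have rank $s$ and admit a relation with all $s+1$ coefficients positive. A circuit of rank one is an *opposite pair*.

Every nonnegative relation, and in particular $p$, is a sum of positive relations on circuits. To see this, choose within its support a nonzero nonnegative relation of minimal support. All relations on that smaller support are proportional, since otherwise a suitable combination would shrink it. It is therefore a circuit. Subtract the largest multiple that preserves nonnegativity, and repeat.

To *fix* a circuit $J$ of rank $s$ and span $Z$, restrict the system to $Z^\perp$ and delete the rows with $v_i\in Z$, which have become constant. The resulting *quotient* is regular, with dimension $d-s$ and minimum $E-p(Z)$. Its vectors are the remaining $v_i$ modulo $Z$. Their masses $p_i$ and the excess are unchanged.

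**Lemma A.2** (Fixing a circuit). *If $T$ pins $w$ in the quotient, then $T\cup J$ pins $w$ in the original system.*

*Proof.* For $i\in J$, inequality (2) reads $|1+v_i^\top q|\le1$, so $v_i^\top q\le0$. The positive relation on $J$ forces equality throughout. Hence $q\in Z^\perp$. □

Fixing a circuit spends $s+1$ rows to remove $s$ dimensions, and so uses one unit of the extra budget $k$.

**Lemma A.3** (Random vertex, after [4]). *Write $p=\sum_jc^{(j)}$, where $c^{(j)}$ is a positive relation on a circuit of rank $s_j$. Some point pinned by $d$ rows has excess at most $\sum_js_j\|c^{(j)}\|_1$.*

*Proof.* Put $f_i(w)=1+v_i^\top w$. The polyhedron $P=\{w:f_i(w)\ge0\text{ for all }i\}$ contains $0$, and it is bounded because $\sum_ip_if_i=E$. Choose a random vertex $w$ of $P$ with mean zero, so that $\mathbb Ef_i(w)=1$.

If $c$ is a positive relation on a circuit, then $\sum_ic_if_i=\|c\|_1$. Hence $0\le c_if_i\le\|c\|_1$ on $P$, and

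$$\mathbb E\,c_if_i(w)^2\le\|c\|_1\,\mathbb Ef_i(w)=\|c\|_1.$$

Summing over the rows of each circuit gives

$$\mathbb EL(w)\le\sum_j(s_j+1)\|c^{(j)}\|_1=E+\sum_js_j\|c^{(j)}\|_1.$$

Every vertex is the common zero of $d$ independent rows, which pin it. □

**Lemma A.4** (Circuit recursion). *For $d,k\ge1$, with the middle term omitted when $d=1$,*

$$e(d,k)\le\max\{e(d-1,k),\ e(d-2,k-1),\ 1-k/d\}.$$

*Proof.* The first term allows us to assume a regular system of dimension $d$. If some circuit has rank at least two, fixing it gives the second term.

Otherwise every row belongs to an opposite pair, so each line $\mathbb Rv_i$ carries vectors in both directions. A minimal dependence among distinct lines would then give a circuit of rank at least two, by a choice of directions. The lines are therefore independent, and there are $d$ of them.

Fix in turn an opposite pair on each of the $\min(k,d)$ lines of largest mass. The other lines remain independent, so all remaining circuits have rank one. Their total mass is at most $\max(0,1-k/d)E$, and Lemma A.3 applies. □

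### A.3 The two initial values

**Lemma A.5** (Dimensions three and four). *We have $e(3,1)\le2/3$ and $e(4,1)\le1$.*

*Proof.* Lemma A.4 gives $e(1,1)=0$ and $e(2,1)\le1/2$. Treating $d=3$ before $d=4$, we may therefore assume a regular system of dimension $d$. If all circuits have rank one, the preceding proof gives excess at most $(1-1/d)E$. If some circuit has rank at least three, fixing it and applying Lemma A.3 gives excess at most $(d-3)E$. Both bounds suffice.

Assume then that the largest circuit rank is two, and call such circuits *triangles*. Any two vectors of a triangle are independent. Every vector in its plane is a positive combination of at most two of them, with zero as the empty combination. Choose a triangle $A$ whose plane $Z$ has the largest mass.

Consider a circuit of rank $s$ in the quotient by $Z$. Its positive relation, applied to the original vectors, sums to an element of $Z$. Cancel that element with a positive combination of $\ell\le2$ vectors of $A$. The result is a circuit of rank $s+\ell$ in the original system, so

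$$s+\ell\le2. \tag{7}$$

*Dimension three.* Fixing $A$ and applying Lemma A.3 gives excess at most $E-p(Z)$. We may thus assume $p(Z)<E/3$, so that no three triangle planes contain all the vectors.

Positive rescaling does not affect circuits. For the purpose of identifying them, scale the vectors of $A$ so that $z_1+z_2+z_3=0$. Scale those outside $Z$ to height $\pm1$ under a linear functional with kernel $Z$. Both heights occur by (6). By (7), the sum of any two vectors of opposite heights is $-\alpha z_j$ for some $j$ and some $\alpha\ge0$.

If all these sums vanish, the vectors outside $Z$ lie on one line. Fix an opposite pair on that line. Lemma A.3 then gives excess at most $2p(Z)<2E/3$.

Otherwise we derive a contradiction. After relabelling, two vectors satisfy $b_0+b_1=-\alpha_1z_1$ with $\alpha_1>0$, and they span a triangle plane $Z_1$. Take a vector $b_2$ outside $Z\cup Z_1$. Exchanging $b_0$ and $b_1$ if necessary, assume that $b_2$ has the height of $b_1$. After relabelling, $b_0+b_2=-\alpha_2z_2$ with $\alpha_2>0$, which gives another triangle plane $Z_2$. Take a vector $b_3$ outside $Z\cup Z_1\cup Z_2$.

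If $b_3$ has the height of $b_1$, then $b_0+b_3=-\alpha_3z_3$ with $\alpha_3>0$. The relation $\sum_{j=1}^3(b_0+b_j)/\alpha_j=0$ gives a circuit of rank three, which was excluded.

If $b_3$ has the height of $b_0$, write $b_3+b_1=-\beta z_i$ and $b_3+b_2=-\gamma z_j$ with $\beta,\gamma\ge0$. Then

$$\beta z_i-\gamma z_j=b_2-b_1=\alpha_1z_1-\alpha_2z_2.$$

The two coefficient triples differ by a multiple of $(1,1,1)$. Both have median zero, so they are equal. Hence $\beta z_i=\alpha_1z_1$ and $b_3=b_0\in Z_1$, again a contradiction.

*Dimension four.* Fix $A$. From the masses in the quotient, repeatedly subtract the largest possible positive relation on an opposite pair. Each step shrinks the support. We end with a nonnegative relation $p'$ whose support $T$ contains no opposite pair modulo $Z$. We claim that $\|p'\|_1\le p(Z)$.

If $T$ is nonempty, it contains a quotient circuit $B$ of rank two. By (7), $B$ is a triangle of the original system, and its plane $Z'$ is complementary to $Z$. For $i\in T$, write $-v_i$ as a positive combination of $\ell\le2$ vectors of $A$ and $\ell'\le2$ vectors of $B$. These vectors are independent, so with $v_i$ they form a circuit, and $\ell+\ell'\le2$.

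Now $\ell'\ne0$ because $v_i\notin Z$, and $\ell'\ne1$ because $T$ has no opposite pair modulo $Z$. Thus $\ell=0$ and $v_i\in Z'$. It follows that $\|p'\|_1\le p(Z')\le p(Z)$, as claimed.

The subtracted circuits have rank one, and those making up $p'$ have rank two. Lemma A.3 bounds the excess by

$$\bigl(E-p(Z)-\|p'\|_1\bigr)+2\|p'\|_1\le E.\qquad\square$$

### A.4 Completing the recursion

*Proof of the upper bound in Theorem 4.1.* Induction on $d$ in Lemma A.4 gives $e(d,k)=0$ for $d\le k$. Lemma A.1 then telescopes:

$$1+e(d,k)\le\prod_{j=k+1}^d\frac{j+1}{j}=1+\frac{d-k}{k+1}\qquad(d\ge k).$$

Together with Lemma A.5, these bounds give $e\le u$ at all initial values. At the other indices, induct on $d+k$. The display, monotonicity in $k$, and Lemma A.4 bound $e(d,k)$ by the three respective entries of (4). Hence $e(d,k)\le u_{d,k}$, and (5) applies. Evaluating (4) gives $u_{5,2}=2/3$ and $u_{6,2}=1$. □

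*Proof of Corollary 4.2.* For $1\le k\le d\le2k$, induction on $d$ in Lemma A.4 gives $e(d,k)\le1-k/d$. Indeed, the middle term is either zero or at most $1-(k-1)/(d-2)\le1-k/d$. Taking every $\delta_j=1$ in $\Lambda(d,k)$ gives the matching lower bound.

Starting from $e(3,1)\le2/3$, Lemma A.4 next gives $e(2k+1,k)\le2/3$ for every $k\ge1$. Telescoping Lemma A.1 from dimension $2k+1$ yields $1+e(d,k)\le\frac53\cdot\frac{d+1}{2k+2}$. □

## B Proof of the lower bound

We use the simplex blocks of [3]. Split $\mathbb R^d$ into $h>k$ coordinate blocks of dimensions $\delta_1,\dots,\delta_h$. In block $j$, let $v_{j0},\dots,v_{j\delta_j}$ be the coordinate vectors and their negative sum. For a vector $z$ to be chosen, take the dataset with residuals

$$r_{ji}(w)=\frac{1+v_{ji}^\top(w-z)}{\sqrt{\delta_j(\delta_j+1)}}.$$

Its design $X$ has rank $d$ and does not depend on $z$. The full fit is $w_\star=z$, and block $j$ contributes $1/\delta_j$ to $E$.

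A support of rank below $d$ returns a fit in one of finitely many proper subspaces. Let $z$ be a large multiple of a vector outside their union. Every such fit then has excess $\|X(w-z)\|^2\ge h-k$.

A spanning support of size at most $d+k$ omits at least $h-k$ of the $d+h$ rows, and at most one from each block. The weighted problem separates over the blocks. In a block with an omitted row, the fit interpolates the other $\delta_j$ rows. The numerators in that block sum to $\delta_j+1$, so its loss is $1+1/\delta_j$ and its excess is one.

Every selection therefore has excess at least $h-k$, while $E=\sum_j\delta_j^{-1}$. Maximizing over the block dimensions gives $R_d(d+k)\ge1+\Lambda(d,k)$. One-dimensional blocks give $R_5(7)\ge8/5$ and $R_6(8)\ge5/3$, which completes the proof of Theorem 4.1. □
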